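# Low-Rank Latent Bandits with Reactive Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender serves $K$ users from a catalogue of $L$ items for $n$ rounds. It shows lists of $m$ items and observes Bernoulli clicks. The click probabilities lie in a fixed unknown subspace of dimension $d$, and are otherwise chosen by an adaptive adversary. Under the hott topics assumption, for fixed $d\ge2$ and $m$, we determine the minimax regret up to logarithmic factors. If an item yields only one observation per round, it is $\min\{n,\sqrt{KLn}\}$, as if there were no structure. If an item can be shown twice with independent clicks, it is
$$\min\{n,\ \sqrt{KLn},\ \sqrt{Kn}+L^{1/4}n^{3/4}\}.$$
The new upper bound uses minimax duality and is not computationally efficient. Low rank alone does not give this rate: for every $\delta>0$, at some constant rank, the regret is $\Omega(L^{2/9+\delta}n^{7/9-\delta})$ along a sequence of sizes with $K=L$. With low rank alone and independent repeated clicks, a polynomial-time algorithm achieves $\sqrt{Kn}+L^{1/5}n^{4/5}$, up to factors polynomial in $d$ and $\log n$.

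## 1 Introduction

A recommender without features can run one bandit per user and pay regret of order $\sqrt{KLn}$. Latent low-rank models are meant to replace the product $KL$ by a sum.

The draft *Stochastic Low-Rank Latent Bandits* (Anonymous) asks for this gain when preferences change over time and only the mixing weights of the items stay fixed. Its algorithm shows either several items or several copies of one item. It announces regret $O(dL^{1/4}n^{3/4}\log^{1/4}n)$ for exact ratings and large $n$, and leaves Bernoulli clicks open.

We solve the click problem for *reactive* users, whose preferences may depend on earlier recommendations and clicks. The table gives the regret for fixed $d\ge2$ and $m$, omitting logarithms and the trivial cap $n$.

| Structure | Feedback | Regret |
|---|---|---|
| Hott topics | one observation per item | $\Theta(\sqrt{KLn})$ |
| Hott topics | independent repeats | $\Theta(\min\{\sqrt{KLn},\sqrt{Kn}+L^{1/4}n^{3/4}\})$ |
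| Low rank | independent repeats | $O(\sqrt{Kn}+L^{1/5}n^{4/5})$, in polynomial time |

The first two rows are Theorem 1 and the third is Theorem 5. Theorem 4 shows that, at a large constant rank, the second row fails by a polynomial factor without hott topics.

A reactive user can favour an item while making the clicks on it look exactly like fair coin flips, so the learner cannot tell which items deserve personalization. The user cannot hide the *variance* of the click probability, and two copies of an item measure this variance. A preference of size $\Delta$ leaves a signal of size $\Delta^2$, which takes $L/\Delta^4$ rounds to locate. This explains the exponent $3/4$.

### 1.1 Notation and Learning Setting

Write $[n]=\{1,\dots,n\}$ and assume $L,n\ge2$. The *history* consists of the users, lists and clicks of past rounds. Round $t$ has three steps.

- The adversary chooses a user $i_t\in[K]$ and that user's current row $r_t\in[0,1]^L$ of click probabilities. Its choice is a possibly random function of the history.
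- The learner sees $i_t$ and chooses a list $J_t\in[L]^m$, with repetitions allowed.
- The learner sees clicks $Y_{t,\ell}\sim\mathrm{Ber}(r_t(J_t[\ell]))$ for $\ell\in[m]$.

Clicks on different items are conditionally independent. With *shared clicks*, all copies of an item return the same click. With *independent clicks*, all $m$ clicks are conditionally independent.

The regret against a policy $\pi:[K]\to[L]$ is
$$R(n)=\mathbb E\sum_{t=1}^n\Big(r_t(\pi(i_t))-\frac1m\sum_{\ell=1}^m r_t(J_t[\ell])\Big).$$
This is the usual pseudo-regret: $\pi$ is evaluated on the rows that actually occurred. The draft takes $m=d$ and does not divide by $m$. The minimax regret $R^*(n)$ is the infimum over learners of the supremum of $R(n)$ over policies and admissible adversaries. In both assumptions below, the structure is unknown and is fixed before the game.

**Assumption 1 (Low rank).** *All rows $r_t$ lie in one subspace of $\mathbb R^L$ of dimension at most $d$.*

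**Assumption 2 (Hott topics).** *There are $J^*\in[L]^d$ and weights $\alpha^j_k\ge0$, with $\sum_k\alpha^j_k\le1$, such that $r_t(j)=\sum_k\alpha^j_k\,r_t(J^*[k])$ for all $t$ and $j$.*

Assumption 2 implies Assumption 1. Low rank gives a similar representation, but with signed weights.

**Observation 1.** *Under Assumption 1, $r_t(j)=\langle u_t,v_j\rangle$ for fixed vectors $v_j\in[-1,1]^d$ and some $u_t\in[0,1]^d$.*

*Proof.* In a basis matrix of the subspace, choose the rows forming a square submatrix of largest absolute determinant. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Let $u_t$ list the corresponding entries of $r_t$, padded with zeros. ∎

### 1.2 Related Works

Most work on latent and low-rank bandits assumes a constant reward matrix. This includes Maillard and Mannor (2014), the hott topics results of Kveton et al. (2017) and Baby and Pal (2024), and the spectral approach of Jedra et al. (2024). For $d$ clusters of identical users, Lee et al. (2023) obtain regret $\tilde O(\sqrt{d^3(K+L)n})$. Lu and Zhang (2026) improve it to $\tilde O(\sqrt{d(K+L)n})$.

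The closest non-stochastic result that we know is by Azizi et al. (2022). Their adversary is oblivious, users arrive in consecutive blocks of equal length, and the comparator uses at most $d$ items. For $m=1$ and fixed $d$, their regret is $\tilde O(\sqrt{Kn}+n(L/K)^{1/3})$. Theorem 1 therefore shows that adaptivity can cost a factor $\sqrt L$, up to logarithms.

Filmus et al. (2024) separate oblivious from adaptive adversaries in bandit classification. Chase et al. (2025) use an adversary that refreshes expert advice only after the corresponding arms are pulled. Our way of hiding a preference, by subtracting its posterior mean, is borrowed from Kyle's (1985) model of insider trading.

Our main upper bound combines the information ratio of Russo and Van Roy (2016), its use with minimax duality (Bubeck et al., 2015), and the square-root potential of Lattimore and Szepesvári (2019). Finding anchors from second moments is standard in topic modelling (Arora et al., 2012).

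We do not use the analysis in the draft. Its Lemma 3 applies an inequality for a sum over all rounds to a subset of rounds, which is not justified.

## 2 Algorithm

Assume hott topics, independent clicks and $m\ge2$. The learner has finitely many deterministic strategies. By the minimax theorem, it is enough to bound the Bayesian regret under every finitely supported prior on pairs of a deterministic adversary and a policy. Fix such a prior.

Round each $\alpha^j_k$ down to a multiple $\tilde\alpha^j_k$ of $1/(dn)$, and put
$$\Psi=(J^*,\tilde\alpha),\qquad \Theta=(\Psi,\pi).$$
Let $g_t$ be the probability vector on $[L]$ that puts mass $\tilde\alpha_k^{\pi(i_t)}$ on $J^*[k]$, and all remaining mass on $J^*[1]$. Given $i_t$, it is a function of $\Theta$. Since rewards are nonnegative,
$$r_t(\pi(i_t))\le\langle g_t,r_t\rangle+1/n.\tag{1}$$
Let $\mathbb P_t$ and $\mathbb E_t$ condition on $i_t$, the history and the learner's past draws.

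---

**Algorithm 1: Thompson sampling with repeats**

**for** $t=1,\dots,n$ **do**

1. Observe $i_t$ and compute $\nu_t=\mathbb E_t\,g_t$.
2. Draw $a_t,b_t\sim\nu_t$ independently, and toss a fair coin.
3. On heads, show $a_t$ in every slot. On tails, show $b_t$ in slot 2 and $a_t$ elsewhere.
4. Observe the clicks and update the posterior.

---

## 3 Analysis

**Theorem 1.** *Suppose that Assumption 2 holds with $d\ge2$. Up to factors polynomial in $d$, $m$ and $\log(Ln)$, the minimax regret is*

*(a) $\min\{n,\sqrt{KLn}\}$, if $m=1$ or clicks are shared;*

*(b) $\min\{n,\sqrt{KLn},\sqrt{Kn}+L^{1/4}n^{3/4}\}$, if $m\ge2$ and clicks are independent.*

Exp4 has regret at most $\sqrt{2nL\log|\Pi|}$ against any policy in a class $\Pi$, even for adaptive adversaries (Bubeck and Cesa-Bianchi, 2012, Theorem 4.2). Showing its choice in every slot gives $R^*(n)\le\sqrt{2KLn\log L}$. The lower bounds are proved in Section 4. The remaining upper bound is the case $|\Pi|=L^K$ of the next theorem.

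**Theorem 2.** *Suppose that Assumption 2 holds, $m\ge2$ and clicks are independent. For every class $\Pi$ of policies there is a learner whose regret against every adaptive adversary and every $\pi\in\Pi$ is*
$$O\Big(\sqrt{dn\log|\Pi|}+dL^{1/4}n^{3/4}\log^{1/4}n\Big).$$

We analyze Algorithm 1. We may assume $d\le n$ and $L\log n\le n$, since the bound is otherwise trivial. Counting values bounds the entropies:
$$H(\Psi)=O(dL\log n),\qquad H(\Theta)\le H(\Psi)+\log|\Pi|.$$

Fix a round, drop the index $t$ where convenient, and restrict all vectors to the support of $\nu$. Put
$$\bar r=\mathbb E_t r,\qquad z=r-\bar r,\qquad C=\mathbb E_t[zz^{\top}].$$
A matrix $D$ acts on $L^2(\nu)$ by $(Df)(a)=\sum_b\nu_bD(a,b)f(b)$. Its Hilbert–Schmidt norm is given by $\|D\|^2=\sum_{a,b}\nu_a\nu_bD(a,b)^2$.

Let $P$ be the orthogonal projection in $L^2(\nu)$ onto $d+1$ leading eigenfunctions of $C$, or the identity if the dimension is smaller. Let $\phi_j$ list the values of these orthonormal eigenfunctions at $j$, and let $\lambda_j=|\phi_j|^2$. Then
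$$(Pf)(j)=\sum_b\nu_b\langle\phi_j,\phi_b\rangle f(b),\quad \sum_b\nu_b\langle\phi_j,\phi_b\rangle^2=\lambda_j,\quad \nu_j\lambda_j\le1,\quad\sum_j\nu_j\lambda_j\le d+1.\tag{2}$$

Put $e=z-Pz$. Every slot has distribution $\nu=\mathbb E_tg$. By (1), the Bayesian regret is therefore at most $1+R_c(n)+R_r(n)$, where
$$R_c(n)=\mathbb E\sum_t\langle g_t,e_t\rangle,\qquad R_r(n)=\mathbb E\sum_t\langle g_t,P_tz_t\rangle.$$
These inner products are unweighted. The column regret $R_c$ pays for the unknown item structure. The row regret $R_r$ pays for the unknown preferences.

Let $O$ consist of the coin, $a_t$, $b_t$ and the clicks. Write $Q$ for its law under $\mathbb P_t$, and $Q_E$ for its law given an event $E$ concerning the hidden pair. Define
$$\delta_E^2=1-\sum_o\sqrt{Q_E(o)Q(o)},\qquad D_E=\mathbb E_t[zz^\top\mid E]-C.$$

**Lemma 1.** *If $\mathbb P_t(E)>0$, then*
$$\|\mathbb E_t[z\mid E]\|_\nu^2\le\tfrac12\mathrm{KL}(Q_E\|Q),$$
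$$\sum_a\nu_aD_E(a,a)^2+\|D_E\|^2\le\min\{\mathrm{KL}(Q_E\|Q),\,4\delta_E^2\}.$$

*Proof.* The coin and $(a_t,b_t)$ are independent of $E$. Given them, let $\mathrm{TV}$ be the total variation distance between the two laws of the clicks. The Pinsker and Hellinger inequalities bound the average of $\mathrm{TV}^2$ by $\min\{\mathrm{KL}/2,2\delta_E^2\}$.

Suppose the first two slots contain $a$ and $b$, possibly equal. Given $r$, the statistics $Y_1-\bar r(a)$ and $(Y_1-\bar r(a))(Y_2-\bar r(b))$ have means $z(a)$ and $z(a)z(b)$. Each takes values in an interval of length at most one, so conditioning on $E$ changes its mean by at most $\mathrm{TV}$. Square and average. Heads gives the diagonal sum and tails gives the Hilbert–Schmidt norm, each with weight $1/2$. ∎

Let $I_t(X)$ be the mutual information between $X$ and $O$ under $\mathbb P_t$. By the chain rule, $\mathbb E\sum_tI_t(X)\le H(X)$ for $X\in\{\Psi,\Theta\}$.

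### 3.1 Bounding Column Regret

We first bound the residual at a typical item, and then at an item that is conditioned to be hott.

**Lemma 2.** $\ \mathbb E_t\|e\|_\nu^2\le2\sqrt{(d+1)I_t(\Psi)}+6\sqrt{d+1}/n$.

*Proof.* Put $\tilde z(j)=\sum_k\tilde\alpha^j_kr(J^*[k])-\bar r(j)$. Both $z$ and $\tilde z$ have entries in $[-1,1]$, and $\|z-\tilde z\|_\infty\le1/n$. Given $\Psi$, the vector $\tilde z$ lies in a fixed subspace of dimension at most $d+1$. Thus $\tilde C=\mathbb E_t[\tilde z\tilde z^\top\mid\Psi]$ has rank at most $d+1$. With $P^\perp=I-P$,
$$\begin{aligned}
\mathbb E_t[\|P^\perp\tilde z\|_\nu^2\mid\Psi]
&=\operatorname{tr}(P^\perp\tilde CP^\perp)\le\sqrt{d+1}\,\|P^\perp\tilde CP^\perp\|\\
&\le\sqrt{d+1}\,\big(\|\tilde C-C\|+\|P^\perp CP^\perp\|\big)\le2\sqrt{d+1}\,\|\tilde C-C\|.
\end{aligned}$$
The last step is the Eckart–Young theorem: $\|P^\perp CP^\perp\|$ is the distance from $C$ to the operators of rank at most $d+1$.

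The entries of $\tilde C$ are within $2/n$ of those of $\mathbb E_t[zz^\top\mid\Psi]$. Applying Lemma 1 to each value of $\Psi$ gives $\mathbb E_t\|\tilde C-C\|\le\sqrt{I_t(\Psi)}+2/n$. Finally, $\|e\|_\nu^2\le\|P^\perp\tilde z\|_\nu^2+2/n$. ∎

Let $w_j=\mathbb P_t(j\in J^*)$, so that $\nu_j\le w_j$ and $\sum_jw_j\le d$. Write $\delta_j$ for $\delta_E$ when $E=\{j\in J^*\}$.

**Lemma 3.** $\ \nu_j\,\mathbb E_t[e(j)^2\mid j\in J^*]\le\nu_j\,\mathbb E_t[e(j)^2]+7\delta_j\sqrt{\nu_j(1+\lambda_j)}$.

*Proof.* With $D=D_{\{j\in J^*\}}$, the difference between the two expectations is
$$D(j,j)-2\sum_b\nu_b\langle\phi_j,\phi_b\rangle D(j,b)+\sum_{a,b}\nu_a\nu_b\langle\phi_j,\phi_a\rangle\langle\phi_j,\phi_b\rangle D(a,b).$$
Multiply by $\nu_j$. By Lemma 1, (2) and Cauchy–Schwarz, the three terms are at most $2\delta_j\sqrt{\nu_j}$, $4\delta_j\sqrt{\nu_j\lambda_j}$ and $2\delta_j\nu_j\lambda_j$. Since $\nu_j\lambda_j\le1$, their sum is at most $2\sqrt{10}\,\delta_j\sqrt{\nu_j(1+\lambda_j)}$. ∎

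Put $B_t=\sum_j\sqrt{w_j}\,\delta_j^2$. By Bayes' rule, observing $O$ turns $\sqrt{w_j}$ into a variable with mean $\sqrt{w_j}(1-\delta_j^2)$. Observing the next user cannot increase this mean. The potential $\sum_{j\in[L]}\sqrt{w_j}$ lies in $[0,\sqrt{dL}]$, so
$$\mathbb E\sum_tB_t\le\sqrt{dL}.\tag{3}$$

The vector $g$ vanishes outside $J^*$, and $\mathbb E_t[g(j)^2]\le\nu_j$. Hence
$$\begin{aligned}
\mathbb E_t\langle g,e\rangle
&\le\sum_j\sqrt{w_j\,\nu_j\,\mathbb E_t[e(j)^2\mid j\in J^*]}\\
&\le\sqrt{d\,\mathbb E_t\|e\|_\nu^2}+\sqrt7\sum_j(\sqrt{w_j}\,\delta_j^2)^{1/4}\,w_j^{3/8}\,(\nu_j(1+\lambda_j))^{1/4}\\
&\le\sqrt{d\,\mathbb E_t\|e\|_\nu^2}+\sqrt7\,B_t^{1/4}d^{3/8}(d+2)^{1/4}L^{1/8}.
\end{aligned}$$
The first line is Cauchy–Schwarz, the second uses Lemma 3, and the third is Hölder's inequality with exponents $4,8/3,4,8$.

Sum over $t$, using $\mathbb E\sum_tX_t^{1/4}\le n^{3/4}(\mathbb E\sum_tX_t)^{1/4}$ for $X_t\ge0$. Lemma 2 and (3) give
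$$R_c(n)=O\Big(d^{3/4}n^{3/4}\big(H(\Psi)^{1/4}+L^{1/4}\big)\Big)=O\big(dL^{1/4}n^{3/4}\log^{1/4}n\big).$$

### 3.2 Bounding Row Regret

Let $z_\Theta=\mathbb E_t[z\mid\Theta]$. By (2), $|(Pz_\Theta)(j)|\le\sqrt{\lambda_j}\,\|z_\Theta\|_\nu$. Since $g$ is a probability vector determined by $\Theta$,
$$\mathbb E_t\langle g,Pz\rangle=\mathbb E_t\langle g,Pz_\Theta\rangle\le\Big(\sum_j\nu_j\lambda_j\Big)^{1/2}\big(\mathbb E_t\|z_\Theta\|_\nu^2\big)^{1/2}\le\sqrt{(d+1)I_t(\Theta)/2},$$
where the last step uses Lemma 1. Therefore
$$R_r(n)\le\sqrt{(d+1)nH(\Theta)/2}=O\big(\sqrt{dn\log|\Pi|}+d\sqrt{Ln\log n}\big).$$
The last term is absorbed by the column regret because $L\log n\le n$. This proves Theorem 2. ∎

## 4 Lower Bound

**Theorem 3.** *Under Assumption 2 with $d=2$ and independent clicks,*
$$R^*(n)\ge\frac1{128m^{3/2}}\min\Big\{n,\ \sqrt{KLn},\ \max\{\sqrt{Kn},L^{1/4}n^{3/4}\}\Big\}.$$
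*If $m=1$ or clicks are shared, the bound holds without the third entry of the minimum. In both cases the users may arrive in round-robin order.*

Fix a sequence of users, a matrix $B\in[1/4,1/2]^{K\times L}$, a set $F\subseteq[L]$ and $0<\Delta\le1/(8m)$. Let $o_t\in\{0,1\}$ be a switch determined by the history. In the *sign environment*,
$$r_t=B(i_t,\cdot)+\Delta\,o_t\,\xi_t\mathbf 1_F,\tag{4}$$
where the $\xi_t$ are independent uniform signs.

Given the user and the list, let $p_0$ be the law of the clicks when $o_t=0$. Let $p_\pm$ be their law when $o_t=1$ and $\xi_t=\pm1$, and put $p_F=(p_++p_-)/2$. Let $N_t$ count the earlier rounds of user $i_t$ whose list met $F$. Define
$$\Gamma=\sum_t\Big(\max_jB(i_t,j)-\frac1m\sum_\ell B(i_t,J_t[\ell])\Big).$$

No fixed policy profits from independent signs. The next lemma makes the signs profitable without changing what the learner sees.

**Lemma 4.** *Suppose that every user $i$ whose switch can be on has two maximizers of $B(i,\cdot)$, one in $F$ and one outside. For every learner and $M\ge0$, there are an adaptive adversary with rows of the form (4) and a policy such that*
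$$R(n)\ge\mathbb E\,\Gamma+\Delta\sum_t\Big(\tfrac14\mathbb P(o_t=1,\ N_t\le M)-m^2\Delta^2M\Big).$$
*The right side is evaluated in the sign environment.*

*Proof.* Draw independent uniform bits $b_1,\dots,b_K$ in advance. Let $\mu_t$ be the posterior probability of $b_{i_t}=1$ given the history. The adversary draws $\xi_t\in\{-1,1\}$ with mean $b_{i_t}-\mu_t$. Given the history and the list, $\xi_t$ is uniform. Thus the history has the same law as in the sign environment, and the perturbation adds nothing to the learner's expected reward.

Let $\pi(i)$ be the maximizer in $F$ if $b_i=1$, and the other one if $b_i=0$. For users whose switch is never on, take any maximizer. The conditional mean of $b_{i_t}\xi_t$ is $\mu_t(1-\mu_t)$. Averaged over the bits, the regret is therefore
$$\mathbb E\,\Gamma+\Delta\sum_t\mathbb E[o_t\mu_t(1-\mu_t)].$$

The likelihood of each round involves only the current user's bit, so the posterior remains a product. A user's posterior changes only in that user's rounds with $o_t=1$ and a list meeting $F$. By Bayes' rule, the change is then
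$$\mu_t(1-\mu_t)\frac{p_+-p_-}{p_++p_-},$$
evaluated at the observed clicks. Each click contributes at most $2\operatorname{artanh}(4\Delta)$ to $|\log(p_+/p_-)|$. The change is thus at most $\frac14\tanh(m\operatorname{artanh}(4\Delta))\le m\Delta$ in absolute value.

These changes are martingale differences, so $\mathbb E[(\mu_t-\frac12)^2\mathbf 1\{N_t\le M\}]\le m^2\Delta^2M$. Now use $\mu(1-\mu)=\frac14-(\mu-\frac12)^2$, and fix bits for which the regret is at least its average. ∎

**Lemma 5.** *Let $\omega=9m^2\Delta^2$. For all sets $F,F'$, we have $|p_F/p_0-1|\le\omega$ and $\mathrm{KL}(p_{F'}\|p_F)\le5\omega^2$. If at most one independent click is drawn on $F$, then $p_F=p_0$.*

*Proof.* We have $p_\pm/p_0=\prod_\ell(1\pm x_\ell)$, where the product is over the independent clicks on $F$ and $|x_\ell|\le4\Delta$. Averaging cancels all terms of odd degree. This proves the last claim, and gives $|p_F/p_0-1|\le\cosh(4m\Delta)-1\le\omega$. Bounding KL by $\chi^2$ gives $4\omega^2/(1-\omega)\le5\omega^2$. ∎

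*Proof of Theorem 3.* Take round-robin users, $B\equiv1/2$, $o_t\equiv1$ and $F=\{h\}$, with $h$ uniform in $[L]$. Assumption 2 holds with $h$ and any other item as hott topics. Let $\mathbb P_h$ be the law of the history in this sign environment, and $\mathbb P_0$ its law without perturbation.

Put $M=1/(16m^2\Delta^2)$. By Lemma 4, the regret is at least $\Delta n/16$ provided that
$$\frac1L\sum_h\mathbb P_h(N_t>M)\le\frac12\quad\text{for every }t.\tag{5}$$

First take $\Delta=\min\{1,\sqrt{K/n}\}/(8m)$. Then $N_t\le n/K\le M$, so (5) holds.

Next take
$$\Delta=\frac1{8m^{3/2}}\min\big\{1,\ \sqrt{KL/n},\ (L/n)^{1/4}\big\}.$$
On any history, the values of $N_t$ for the $L$ choices of $h$ sum to at most $mn/K$. Hence
$$\frac1L\sum_h\mathbb P_0(N_t>M)\le\frac{mn}{KLM}\le\frac14.$$
Only rounds showing $h$ contribute to $\mathrm{KL}(\mathbb P_0\|\mathbb P_h)$. By Lemma 5, its average over $h$ is at most $5\omega^2mn/L\le1/8$. Pinsker's inequality bounds the average total variation by $1/4$, which gives (5).

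If $m=1$ or clicks are shared, then $\mathbb P_h=\mathbb P_0$ by Lemma 5, and the entry $(L/n)^{1/4}$ is not needed. Taking the better choice of $\Delta$ proves Theorem 3 and completes Theorem 1. ∎

## 5 Conclusions and Future Direction

Against reactive users, hott topics improve the worst-case regret only if the learner can replicate an observation. With replication, and for fixed $d$ and $m$, the rate $L^{1/4}n^{3/4}$ is optimal up to logarithms throughout $\max\{L,K^2/L\}\le n\le K^2L$.

Two questions remain open. We do not know whether Theorem 2 can be achieved in polynomial time. Without hott topics, Appendix A leaves a gap between the exponents $7/9$ and $4/5$.

## References

Alon, N., Moitra, A., and Sudakov, B. (2012). Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*.

Anonymous. Stochastic low-rank latent bandits. Manuscript.

Arora, S., Ge, R., and Moitra, A. (2012). Learning topic models: going beyond SVD. *FOCS*.

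Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. (2022). Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

Baby, D. and Pal, S. (2024). Online matrix completion: a collaborative approach with hott items. arXiv:2408.05843.

Bartlett, P., Dani, V., Hayes, T., Kakade, S., Rakhlin, A., and Tewari, A. (2008). High-probability regret bounds for bandit online linear optimization. *COLT*.

Bubeck, S. and Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. arXiv:1204.5721.

Bubeck, S., Cesa-Bianchi, N., and Kakade, S. (2012). Towards minimax policies for online linear optimization with bandit feedback. *COLT*.

Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.

Chase, Z., Ito, S., and Mehalel, I. (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.

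Filmus, Y., Hanneke, S., Mehalel, I., and Moran, S. (2024). Bandit-feedback online multiclass classification: variants and tradeoffs. *NeurIPS*.

Jedra, Y., Réveillard, W., Stojanovic, S., and Proutiere, A. (2024). Low-rank bandits via tight two-to-infinity singular subspace recovery. arXiv:2402.15739.

Khachiyan, L. (1996). Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*.

Kveton, B., Szepesvári, C., Rao, A., Wen, Z., Abbasi-Yadkori, Y., and Muthukrishnan, S. (2017). Stochastic low-rank bandits. arXiv:1712.04644.

Kyle, A. (1985). Continuous auctions and insider trading. *Econometrica*.

Lattimore, T. and Szepesvári, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.

Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., and Szepesvári, C. (2023). Context-lumpable stochastic bandits. arXiv:2306.13053.

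Lu, C. and Zhang, Z. (2026). Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

Maillard, O.-A. and Mannor, S. (2014). Latent bandits. *ICML*.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.

Ruzsa, I. and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai*, 18.

## A Without Hott Topics

### A.1 Lower bound

**Theorem 4.** *Fix $m\ge1$ and $k\ge2$, and let $d=(k+2)(k+3)/2+1$. For every sufficiently large integer $q$, put $K=L=2^kq^{10k+7}$ and $n=q^{9k+4}L$. Under Assumption 1 with independent clicks,*
$$R^*(n)\ge c_{k,m}\,n\,(L/n)^{(2k+5)/(9k+4)}$$
*for a constant $c_{k,m}>0$.*

The exponent tends to $2/9$ as $k$ grows. For $k\ge17$ it is below $1/4$, so this bound exceeds that of Theorem 2 by a power of $n$.

The proof makes the graph of cheap recommendations contain many induced matchings, and hides the best items in one of them. Such graphs go back to Ruzsa and Szemerédi (1978). Ours is a variant of the geometric construction of Alon et al. (2012).

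*Proof.* Implicit constants depend on $k$ and $m$. Put
$$\tau=q^{9k+4},\qquad Z=q^3\tau,\qquad\Delta=q^{-2k-3}.$$

**The matrix.** There are $2^kZ$ users of each type $x\in[q]^k$, and each user appears $\tau$ times. Items are pairs $(y,s)\in[2q]^k\times[Z]$, where $y$ is the type. By the pigeonhole principle, some sphere $\mathcal H=\{h\in[q]^k:|h|^2=\rho\}$ has at least $q^{k-2}/k$ points. Set
$$B(x,(y,s))=\frac12-\frac{(|y-x|^2-\rho)^2}{64k^2q^4}\in[1/4,1/2].$$
Every row has maximum $1/2$. Call a slot *costly* if $|y-x|^2\ne\rho$. A round with a costly slot adds $\Omega(q^{-4})$ to $\Gamma$. The rows of $B$ are spanned by pairwise products of $1,y_1,\dots,y_k,|y|^2$. Hence, for any fixed $F$, rows of the form (4) satisfy Assumption 1.

**The hidden matching.** Draw $\sigma=(h,c)$ uniformly from $\mathcal H\times[kq^2]$, and draw independent uniform indices $\kappa_y\in[Z]$. Define
$$X_\sigma=\{x\in[q]^k:\langle h,x\rangle=c\},\qquad f(x)=(x+h,\kappa_{x+h}),\qquad F=f(X_\sigma).$$
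Suppose $x\in X_\sigma$, $y\in X_\sigma+h$ and $|y-x|^2=\rho$. Then $\langle h,y-x\rangle=\rho=|h||y-x|$, so $y=x+h$. Thus $f(x)$ is the only item of $F$ that is not costly for $x$.

**The switches.** For a user type $x$ and an item $j$, let $\Lambda(x,j)$ be the running product of $p_{\{j\}}/p_0$ over the rounds of type $x$, evaluated at the observed clicks. Freeze it when it first leaves $[1/2,2]$. By Lemma 5, it stays in $[1/4,4]$. In a round of type $x$, set $o_t=1$ exactly when $x\in X_\sigma$ and $\Lambda(x,f(x))$ is not frozen.

Let $\mathbb P$ be the joint law of $(\sigma,\kappa)$ and the history in this sign environment. Lemma 4 applies for each $(\sigma,\kappa)$, because other items of type $x+h$ lie outside $F$. With $M=0$, it shows that the learner's worst-case regret is at least
$$\mathbb E\,\Gamma+\frac\Delta4\sum_t\mathbb P(o_t=1,\ N_t=0).\tag{6}$$

Let $A=Zq^{-6}\Delta^{-4}$. Suppose that, with probability at least $q^{-3}$, more than $A$ rounds contain a costly slot. Then $\mathbb E\,\Gamma=\Omega(Aq^{-7})=\Omega(nq^{-2k-5})$, which is the claim. Otherwise, modify the learner to avoid costly slots after $A$ such rounds. This changes each probability in (6) by at most $q^{-3}$, and we analyze the modified learner.

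**An auxiliary law.** Define $\mathbb P'$ like $\mathbb P$, except that in a round of type $x$ only $f(x)$ is perturbed. Let $\mathbb P_0$ be the law without perturbation. Given $(\sigma,\kappa)$, the likelihood ratio of $\mathbb P'$ to $\mathbb P_0$ is $\prod_{x\in X_\sigma}\Lambda(x,f(x))$. Its factors involve distinct indices $\kappa_y$ and lie in $[1/4,4]$. Therefore, in every round and for every slot,
$$\mathbb P'(\text{the slot is in }F\mid\sigma,\text{ history, list})\le16/Z.\tag{7}$$

Fix a round $t$ and let $x$ be its user's type. We need four estimates.

1. The click laws under $\mathbb P$ and $\mathbb P'$ differ only when a costly slot is in $F$. Lemma 5 and (7) give $\mathrm{KL}(\mathbb P'\|\mathbb P)\le80m\omega^2A/Z=O(q^{-6})$. Their total variation distance is thus $O(q^{-3})$.

2. Given $\sigma$ alone, the likelihood ratio of $\mathbb P'$ to $\mathbb P_0$ is
$$\prod_{x'\in X_\sigma}\frac1Z\sum_{s}\Lambda(x',(x'+h,s)).$$
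This is a $\mathbb P_0$-martingale. In each round at most $m$ terms of one factor change, so its relative increment is at most $8m\omega/Z$. The $\chi^2$ divergence is at most $(1+(8m\omega/Z)^2)^n-1=O(q^{-6})$. The two laws of $(\sigma,\text{history})$ are therefore within $O(q^{-3})$ in total variation.

3. Let $T$ count the rounds of type $x$ that show an item of type $x+h$. Under $\mathbb P_0$, the vector $h$ is independent of the history, so $T$ has mean at most $m2^kZ\tau/|\mathcal H|$. Put $T_0=q^3m2^kZ\tau/|\mathcal H|$. Markov's inequality and estimate 2 give $\mathbb P'(T>T_0)=O(q^{-3})$.

   When $x\in X_\sigma$, the process $1/\Lambda(x,f(x))$ is a $\mathbb P'$-martingale. It moves by at most $3\omega$, and only when $f(x)$ is shown to type $x$. By (7), the expected number of moves in the first $T_0$ counted rounds is at most $16mT_0/Z$. Freezing requires a displacement of at least $1/2$. By Chebyshev's inequality, the $\mathbb P'$-probability that $x\in X_\sigma$ and this process freezes is $O(q^{-3}+\omega^2T_0/Z)=O(q^{-3})$.

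4. By (7), $\mathbb P'(N_t>0)\le16m\tau/Z=O(q^{-3})$.

The event $x\in X_\sigma$ has probability $1/(kq^2)$. Estimates 1, 3 and 4 give $\mathbb P(o_t=1,N_t=0)\ge1/(kq^2)-O(q^{-3})$. Hence (6) is $\Omega(n\Delta q^{-2})=\Omega(nq^{-2k-5})$. Since $L/n=q^{-9k-4}$, the theorem follows. ∎

### A.2 A polynomial-time algorithm

**Theorem 5.** *Suppose that Assumption 1 holds, $m\ge2$ and clicks are independent. Put $D=\lceil d\log_2(1+n^3)\rceil$. An algorithm using polynomially many arithmetic operations has regret*
$$O\big(\sqrt{DKn\log L}+D^3L^{1/5}n^{4/5}\big)$$
*against every adaptive adversary and every policy.*

For a sufficiently large absolute constant $c_0$, set
$$\gamma=(L/n)^{1/5},\quad\varepsilon=D^2\gamma,\quad\beta=c_0D^3\gamma^2n,\quad\eta=\sqrt{\frac{K\log L}{Dn}},\quad\zeta=4\eta D.$$
We may assume $\varepsilon\le1$ and $\zeta\le1/2$, since the bound is otherwise trivial. In particular, $d,L\le n$.

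The algorithm keeps a list $W$ of anchor items, initially empty. A *phase* is a period during which $W$ is constant. Let $\mathcal S=\{(j,j):j\in[L]\}\cup([L]\times W)$. Summing over the past rounds $s$ of the current phase, define
$$G(a,b)=\sum_sr_s(a)r_s(b),\qquad Q_j(x)=\sum_s\big(r_s(j)-\langle x,r_s(W)\rangle\big)^2.$$
The coefficients of $Q_j$ involve only entries of $G$ in $\mathcal S$. The algorithm keeps estimates $\hat G$ of these entries, initially zero, and substitutes them to obtain $\hat Q_j$. It also keeps a score for each user and item, initially zero.

---

**Algorithm 2: Anchors and exponential weights**

**for** $t=1,\dots,n$ **do**

1. For each $j$, find $x_j$ minimizing $\hat Q_j$ over the Euclidean unit ball, to additive error $\beta$.
2. If $|W|<D$ and some $\hat Q_j(x_j)>3\beta$, append one such $j$ to $W$. Reset $\hat G$ and all $x_j$ to zero.
3. With probability $\gamma$, draw $(a,b)$ uniformly from $\mathcal S$ and show it in the first two slots. Add $Y_{t,1}Y_{t,2}|\mathcal S|/\gamma$ to $\hat G(a,b)$, and end the round.
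4. Otherwise, let $p(j)$ be proportional to $\exp(\eta\cdot\text{score}(i_t,j))$. Find a distribution $\rho$ on $[L]$ whose second-moment matrix $\Sigma_\rho=\sum_j\rho(j)x_jx_j^\top$ has every $x_j$ in its range and satisfies $x_j^\top\Sigma_\rho^+x_j\le2D$.
5. Put $\tilde p=(1-\zeta)p+\zeta\rho$, $\Sigma=\Sigma_{\tilde p}$ and $\lambda_j=x_j^\top\Sigma^+x_j$. Draw $a\sim\tilde p$ and show it in every slot.
6. For each $j$, add $\hat r(j)=x_j^\top\Sigma^+x_a\,Y_{t,1}+\varepsilon\lambda_j$ to $\text{score}(i_t,j)$.

---

Step 1 is a trust-region problem. The distribution $\rho$ is an approximate Kiefer–Wolfowitz design (Khachiyan, 1996). Both are computable in polynomial time. Steps 4–6 adapt exponential weights for linear bandits (Bubeck et al., 2012), with a bonus of the kind used by Bartlett et al. (2008).

*Proof of Theorem 5.*

**Concentration.** Within a phase, each entry of $\hat G-G$ is a martingale. Its increments and conditional variances are at most $b=L(D+1)/\gamma$. By Freedman's inequality, it stays below $\sqrt{2nb\iota}+b\iota$ in absolute value, except with probability $2e^{-\iota}$.

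Take $\iota=\log(2nL(D+1)^2)=O(D)$ and a union bound over phases and entries. With probability at least $1-1/n$, all errors are $O(D^2\gamma^2n)$. On the unit ball, $(1+\|x\|_1)^2\le4D$. Thus, on this good event, $|\hat Q_j-Q_j|\le\beta$ on the unit ball at all times.

**Number of anchors.** Work on the good event, with $u_t,v_j$ from Observation 1. Put $V=I/(nd)+\sum_{a\in W}v_av_a^\top$. If $v_j^\top V^{-1}v_j\le1$, then
$$v_j=\sum_{a\in W}x(a)v_a+y/\sqrt{nd}\quad\text{with }|x|^2+|y|^2\le1.$$
This gives $Q_j(x)\le1\le\beta$, and so $\hat Q_j(x_j)\le3\beta$. Consequently, appending any item that fails the test in step 2 more than doubles $\det V$.

The trace bound then gives $2^{|W|}\le(1+nd|W|)^d\le(1+n^3)^d$. So the cap $|W|<D$ never blocks an addition, and $Q_j(x_j)\le4\beta$ for every $j$ after step 2.

**Approximation error.** Put $e_t(j)=r_t(j)-\langle x_j,r_t(W)\rangle$. Then $e_t(j)=\langle u_t,\tilde v_j\rangle$, where $\tilde v_j=v_j-\sum_{a\in W}x_j(a)v_a$ and $|\tilde v_j|^2\le4dD$.

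Let $U_t=dI+\sum_su_su_s^\top$, summed over the past rounds of the phase. On the good event, $\tilde v_j^\top U_t\tilde v_j\le4\beta+4d^2D=O(\beta)$. Hence
$$\|e_t\|_\infty^2=O(\beta)\,u_t^\top U_t^{-1}u_t.$$
Since $u_t^\top U_t^{-1}u_t\le1$, telescoping $\log\det U_t$ bounds the sum of these quadratic forms in one phase by $2d\log(1+n)$. There are at most $D+1$ phases. Off the good event, $\|e_t\|_\infty^2\le4D$. Therefore
$$\mathbb E\sum_t\|e_t\|_\infty^2=O(D^2\beta)=O(D^5\gamma^2n).\tag{8}$$

**Regret.** Consider a round that reaches step 4, and take expectations over $a$ and the click. We have $\lambda_j\le2D/\zeta=1/(2\eta)$ and $\langle p,\lambda\rangle\le2D$. It follows that
$$|\eta\hat r(j)|\le1,\qquad\eta\,\mathbb E\langle p,\hat r^2\rangle\le4\eta D+2\varepsilon D.$$
By Cauchy–Schwarz and the arithmetic–geometric mean inequality,
$$\big|\mathbb E\,\hat r(j)-\varepsilon\lambda_j-r_t(j)\big|\le(1+\sqrt{\lambda_j})\|e_t\|_\infty\le\varepsilon(1+\lambda_j)+\frac{\|e_t\|_\infty^2}{2\varepsilon}.$$
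Thus, for every $j$,
$$r_t(j)-\langle p,r_t\rangle\le\mathbb E[\hat r(j)-\langle p,\hat r\rangle]+6\varepsilon D+\|e_t\|_\infty^2/\varepsilon.$$

Apply the exponential-weights inequality to each user. Summing over the rounds that reach step 4,
$$\sum_t\big(\hat r_t(\pi(i_t))-\langle p_t,\hat r_t\rangle\big)\le\frac{K\log L}\eta+\eta\sum_t\langle p_t,\hat r_t^2\rangle.$$
Step 3 costs at most $\gamma n$ in expectation, and mixing with $\rho$ costs at most $\zeta n$. Altogether,
$$R(n)\le\gamma n+8\eta Dn+\frac{K\log L}\eta+8\varepsilon Dn+\frac1\varepsilon\,\mathbb E\sum_t\|e_t\|_\infty^2.$$
Substituting (8) and the parameters proves the theorem. ∎
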